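# Discovering Regular Expressions with Interleaving from Few Random Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Chen infer interleaving schemas (SIREs) from the pairs of symbols that a sample shows in both orders. We ask how many random words are needed to identify such a schema. Suppose that the target is an interleaving of at most $k$ words over disjoint alphabets. Seeing every unordered pair in both orders can take exponentially many samples. Nevertheless, we prove that $\log_{3/2}(k^2/\delta)+O(1)$ uniformly random words are necessary and sufficient, in the worst case, to identify the target with probability $1-\delta$. The bound does not depend on the size of the alphabet, and it is attained by a suitably chosen minimal SIRE. We also give a quadratic-time algorithm that needs eight times as many words, up to an additive constant.

## 1 Introduction

Consider a ticket office with two queues of regular customers, $a_1,\dots,a_\ell$ and $b_1,\dots,b_\ell$. Each day the queues merge at random. The log records the order of service, but not who stood in which queue. Its schema is $a_1\cdots a_\ell\,\&\,b_1\cdots b_\ell$. We must wait $\binom{2\ell}{\ell}$ days on average before $b_\ell$ is served ahead of $a_1$, and until then these two customers appear to be ordered. How many days of the log determine the queues?

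Peng and Chen [1] introduced SIREs to describe such data. They reduce inference to partitioning the alphabet into ordered factors. They then seek a minimal expression, in the sense of Freydenberger and Kötzing [2], by repeatedly removing a largest conflict-free set of symbols. Later algorithms cover larger classes [3,4,5]. To our knowledge, the number of random words needed to recover the target has not been determined.

Related statistical models have been studied elsewhere. Mannila and Meek [6] fit partial orders by treating sequences as random linear extensions. Li et al. [7] infer partial orders from traces, and measure the quality of a sample by how many unordered pairs it shows in both orders. Huang and Guestrin [8] search for groups of items that are ranked independently and then shuffled. Seroussi, Szpankowski and Weinberger [9] prove that penalized likelihood separates interleaved Markov sources in the limit of a long observation.

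The closest sharp result is the database alignment threshold of Cullina, Mittal and Kiyavash [10]. If every factor has two letters and the first letters are known, our problem is a continuous version of theirs. We borrow their plan: a union bound with Bhattacharyya coefficients, and a second moment over transpositions. However, their matched pairs are independent and identically distributed. Here the factors have unknown and unbounded lengths, consecutive pairs are dependent, and the number of competing expressions grows with the alphabet. The main work is to show that none of this changes the threshold.

The contributions are as follows, where $t$ is the number of words and $n$ the number of letters.

- We bound the overlap of the languages of two expressions in three ways.
- We show that a minimal SIRE of least weight equals the target, except with probability $O(k^2(2/3)^t)$. No learner has a smaller worst-case error, up to a constant factor.
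- We give an algorithm with running time $O(tn^2)$ and error probability $O(k^2\,0.95^t)$.
- We show that removing a largest conflict-free set has no guarantee independent of $n$, even for $k=2$.

Section 2 gives definitions and Section 3 proves the overlap bounds. Section 4 contains the learning results, Section 5 compares them with [1], and Section 6 concludes.

## 2 Preliminaries

**Definition 1.** A *plain SIRE* over an alphabet of $n$ letters is an expression $S=s_1\&\cdots\&s_f$ whose *factors* $s_i$ are nonempty words that together contain every letter exactly once. Its language $L(S)$ consists of all interleavings of the factors. The order of the factors is ignored.

These are the consistent partial order sets of [1], before the operators $?,+,*$ are attached. A *sample* consists of $t$ independent uniform words of $L(S)$.

Let $p(y)$ be the predecessor of $y$ in its factor, with $p(y)=\bot$ if $y$ is first. If $p(y)\ne\bot$, the pair $p(y)y$ is a *link*. The *height* $h(y)$ is the number of letters from $y$ to the end of its factor, including $y$. Thus $|L(S)|=n!/\prod_yh(y)$. We write $\gamma=\sqrt{2/3}$ throughout.

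We use Rényi's representation of order statistics [11]. Put $T(\bot)=0$, and let the gaps $T(y)-T(p(y))$ be independent exponential variables of rates $h(y)$. On the region where they increase along every factor, these *times* have density
$$f_S(T)=\prod_y h(y)e^{-h(y)(T(y)-T(p(y)))}=\prod_y h(y)e^{-T(y)} .$$
Hence sorting the letters by time gives a uniform word of $L(S)$. This word is independent of the sorted times, and the $i$th smallest time has mean $\tau_i=\sum_{l=n-i+1}^n1/l$. Different factors have independent times.

**Lemma 1.** *A sum of $d$ independent exponential variables of rates at most $R$ is distributed as a $\mathrm{Gamma}(d,R)$ variable plus an independent variable. Its density is at most $R/\sqrt d$.*

*Proof.* For $a\le R$, an $\mathrm{Exp}(a)$ variable is an $\mathrm{Exp}(R)$ variable plus an independent variable that is $0$ with probability $a/R$ and $\mathrm{Exp}(a)$ otherwise. The Gamma density is at most $R$ for $d=1$. For $d\ge2$ it is at most $R/\sqrt{2\pi(d-1)}$, by Stirling's bound. ∎

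## 3 Descriptivity and Overlap

A SIRE accepting a sample is *minimal* if no SIRE with a strictly smaller language accepts it [1,2]. A sample may have many minimal SIREs. We choose among them by language size, with a small adjustment for the number of factors.

**Definition 2.** The *weight* of a plain SIRE $S$ with $f$ factors is $|L(S)|\gamma^f$.

**Proposition 1.** *Among the plain SIREs with at most $k$ factors that accept a nonempty sample, any one of least weight is a minimal SIRE.*

*Proof.* Let $S$ have least weight, and suppose that $R$ accepts the sample and $L(R)\subsetneq L(S)$. Then $R$ is plain. Letters in different factors of $R$ occur in both orders, so $R$ arises by merging factors of $S$. Losing $i\ge1$ factors in this way divides the language size by at least $2^i$. Since $2\gamma>1$, the weight of $R$ is smaller, a contradiction. ∎

For the rest of this section, $S$ and $S'$ are plain SIREs over the same alphabet, and primes refer to $S'$. Their *overlap* is the Bhattacharyya coefficient
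$$F=\frac{|L(S)\cap L(S')|}{\sqrt{|L(S)|\,|L(S')|}}=\int\sqrt{f_Sf_{S'}} .$$

A factor of one expression is *private* if it is not a factor of the other. Let $r,r'$ count the private factors of $S,S'$. Let $b$ count the links of $S$ missing from $S'$, and $b'$ those of $S'$ missing from $S$. Cutting the private factors at these links gives the same *segments* in both expressions. Their number is
$$q=r+b=r'+b'.$$
A letter $y$ is a *bypass* if, for some letters $w,v$, one expression has the link $wy$ and the other has the links $wv$ and $vy$. Let $j$ count the bypasses.

A letter is *free* if it is first in its factor in both expressions. A factor is *open* if its first letter is free, and *blocked* otherwise.

**Lemma 2.** *Let $\Psi$ be a positive function on pairs of plain SIREs, equal to $1$ on the empty pair. For a free letter $x$, let $\Psi_x$ be its value after $x$ is deleted from both expressions, and put*
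$$\mathrm{cost}(x)=2\sqrt{h(x)h'(x)\Psi_x/\Psi}.$$
*If, for every pair on $n\geq1$ letters, the costs of the free letters sum to at most $2n$, then $F^2\le\Psi$.*

*Proof.* A common word starts with a free letter. Deleting a free letter $x$ multiplies $|L(S)|$ by $h(x)/n$ and $|L(S')|$ by $h'(x)/n$. Hence $F=\frac1n\sum_{x\text{ free}}\sqrt{h(x)h'(x)}\,F_x$, where $F_x$ is the overlap after the deletion. Now use induction on $n$. ∎

Since $2n$ is the total length of all factors of both expressions, we may regard the length of each factor as its budget.

### 3.1 Counting Private Factors

**Proposition 2.** $F\le\gamma^{(r+r')/2}$.

Equality holds for $ab\&cd$ and $ad\&cb$, and also for $a\&bc$ and $ac\&b$.

*Proof.* A *loner* is a letter that forms a private one-letter factor. Let $z$ be the number of loners lying in a factor of length at least three, plus the number of two-letter factors whose letters are both loners. Put $\eta=9\gamma/8<1$, so that $\gamma\eta=3/4$. We apply Lemma 2 to $\Psi=\gamma^{r+r'}\eta^z$.

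For an open factor $C=xD$, let $U(C)$ be $|C|$ plus the lengths of all factors of the other expression whose letters all lie in $D$. Those factors are blocked, and none is counted twice. Define
$$B(C)=\begin{cases}3/2&\text{if $D$ is a factor of the other expression,}\\ \eta^{-s}&\text{if $|C|=3$ and $D$ contains $s\ge1$ loners,}\\ 1&\text{otherwise.}\end{cases}$$
Then $|C|B(C)\le U(C)$. In the first case this holds because $|D|\ge|C|/2$. In the second it holds because $\eta^{-2}=32/27$.

Let $x$ be free, with factors $C$ and $C'$. We compare its cost with $U(C)+U(C')$. If $C=C'$, the cost is $2|C|$. Otherwise, deleting $x$ can lower $r+r'$ or $z$ in only three ways:

- the rest of $C$ or $C'$ ceases to be private, together with its copy in the other expression;
- a factor shrinks from length three to length two;
- $x$ is itself a loner.

The product $B(C)B(C')$ accounts for the first two. So if $x$ is not a loner, then
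$$\mathrm{cost}(x)\le2\sqrt{|C|B(C)\,|C'|B(C')}\le U(C)+U(C').\tag{1}$$

Now let $x$ be a loner, say $C'=x$. If $|C|\ge3$, then $\Psi_x/\Psi\le\frac43B(C)$. The cost is at most $2\sqrt{4U(C)/3}\le U(C)+1$, because $U(C)\ge3$.

It remains to treat $C=xy$. Let $E$ be the factor containing $y$ in the other expression.

1. If $E=y$, then $\Psi_x/\Psi=\gamma^{-3}\eta^{-1}=2$, and the cost is $4=U(C)+1$.
2. Suppose that $|E|\ge3$, or that $|E|=2$ and its other letter is a loner. Deleting $x$ makes $y$ a loner and raises $z$. So $\Psi_x/\Psi=\eta/\gamma=9/8$, and the cost is $3=U(C)+1$.
3. Otherwise $|E|=2$, and the cost is $2\sqrt{2/\gamma}<3.14$. This exceeds $U(C)+1$ by less than $0.14$, and we charge the excess to $E$.

If $E$ in case 3 is blocked, its budget has not been used, because $E$ does not lie in the tail $y$ of $C$. It receives at most two such charges and can pay them.

If $E$ is open, then $E=vy$, where $v$ is free and not a loner, and $E$ receives only this charge. Deleting $v$ makes both letters of $C$ loners, which raises $z$. So in (1) for $v$ we may replace $B(E)=1$ by $\eta$, and $U(E)=2$ by $2\eta$. This saves $2-2\eta>0.16$. ∎

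### 3.2 Counting Missing Links

The next bound needs some constants. For integers $H\ge m\ge1$, put
$$\beta(m)=\begin{cases}m&m\le4\\ \frac{13}{14}m&m\ge5,\end{cases}\qquad u=\frac{\beta(m)}{H+1},\qquad \rho=\frac Hm .$$
Let $\lambda=\min\{\frac17,\frac u2,\frac{1-2u}{2+2u}\}$ if $m\ge2$ and $u<\frac12$, and let $\lambda=0$ otherwise. Finally, let
$$c=\min\{1,\tfrac23(1+\lambda)(1+u)\}.$$

**Lemma 3.** *(i) If $\lambda>0$, then $H\ge4$, $H>m$, $\lambda(m+1)\le\frac{H+1}{14}$ and $\frac{21}{13}(H+2)\lambda\le\beta(m)$.*

*(ii) If $m\ge2$ and $c<1$, then $\rho\ge2$ and $c\ge8\rho/(\rho+2)^2$.*

*Proof.* (i) The first two claims follow from $H+1>2\beta(m)\ge m+2$. Next, $\lambda u\le5/112$. For $u\le5/16$ this follows from $\lambda\le1/7$, and beyond $5/16$ the function $u(1-2u)/(2+2u)$ decreases from $5/112$. Since $m+1\le\frac32\beta(m)$, we get $\lambda(m+1)\le\frac{15}{224}(H+1)\le\frac{H+1}{14}$. The last claim follows from $\lambda\le u/2$ and $H\ge4$.

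(ii) If $u\ge5/16$, then $c=1$. So $u<5/16$, and
$$\rho=\frac{\beta(m)}{mu}-\frac1m\ge\min\Big\{\frac1u-\frac12,\ \frac{13}{14u}-\frac15\Big\}\ge2.7 .$$
We must show that $12\rho/(\rho+2)^2\le(1+\lambda)(1+u)$. The left side decreases for $\rho\ge2$.

If $u\ge2/7$, the left side is at most $32.4/22.09<1.467$, and the right side is at least $72/49>1.469$.

If $u<2/7$, then $\lambda=u/2$ and $\rho\ge6/(7u)\ge3$. The left side is therefore at most $126u/(3+7u)^2$. Finally,
$$(1+u)(2+u)(3+7u)^2-252u\ \ge\ 189u(u-\tfrac14)^2+(18-153u+327u^2),$$
and the last quadratic is positive because its discriminant is negative. ∎

For a letter $y$, let $H(y)$ and $m(y)$ be the larger and the smaller of $h(y)$ and $h'(y)$. This defines $u,\rho,\lambda,c$ for every letter.

**Proposition 3.** $F\le\gamma^{(b+b')/2-j}$ *and* $F\le(16/21)^{b/2}$.

*Proof.* A letter is *waiting* if it is first in its factor in one expression and second in the other. Let $\Psi=\prod_y\psi(y)$, with $\psi$ given by the table.

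| Letter $y$ | $\psi(y)$ |
|---|---|
| free | $c(y)$ |
| $p(y)=p'(y)\ne\bot$ | $1$ |
| bypass | $16/21$ |
| waiting, $\lambda>0$, first in a factor of length $m(y)$ | $\frac23(1+\lambda)\le\frac{16}{21}$ |
| waiting, $\lambda>0$, first in a factor of length $H(y)$ | $\frac23\cdot\frac{13}{14}$ |
| any other | $2/3$ |

Suppose that $d_1$ letters have a predecessor in exactly one expression, and that $d_2$ letters have two different predecessors and are not bypasses. Then
$$\Psi\le(16/21)^{d_1+j}\gamma^{2d_2},\qquad b+b'=d_1+2d_2+2j,\qquad b\le d_1+d_2+j.$$
Since $\gamma^2\le16/21\le\gamma$, both claims follow from $F^2\le\Psi$. We check the hypothesis of Lemma 2.

*Effect of a deletion.* Delete a free letter $x$ with factors $C,C'$. The other letters keep their heights. If $y\ne x$ lies in both $C$ and $C'$, then $\psi(y)$ does not increase. Indeed, $y$ can become free only if $p(y)=p'(y)=x$, and it can become waiting only if it was a bypass.

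If $y$ lies in $C$ only, then $\psi(y)$ can change only when $y$ is second or third in $C$. We bound the ratio of its new value to its old value by $B_2(C)$ or $B_3(C)$, respectively. Let $E$ be the factor containing $y$ in the other expression. In each case below, $H,m,u,\lambda$ refer to $y$.

(a) *$y$ is second in $C$ and first in $E$.* Then $y$ becomes free. If $|E|=m$, then $|C|=H+1$, and we take $B_2=\min\{1+u,3/2\}$. If $|E|=H>m$, then $|C|=m+1$, and we take $B_2=21/13$. In both cases $|C|(B_2-1)\le\beta(|E|)$.

(b) *$y$ is second in both $C$ and $E$, and $\lambda>0$.* Then $y$ becomes waiting. If $C$ is the longer factor, take $B_2=13/14$. If $C$ is the shorter, take $B_2=1+\lambda$. In the latter case Lemma 3(i) gives $|E|\ge5$ and $|C|(B_2-1)\le|E|/14$.

(c) *$y$ is third in $C$ and first in $E$, with $\lambda>0$ and $|E|=m$.* Take $B_3=1+\lambda$. Here $|C|=H+2$ and $B_2\le21/13$, so Lemma 3(i) gives $|C|B_2(B_3-1)\le\beta(|E|)$.

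In all remaining cases we may take the bound to be $1$. The same definitions apply to $C'$. For every open factor, put $U(C)=|C|B_2B_3$. Then
$$U(C)-|C|=|C|(B_2-1)+|C|B_2(B_3-1).$$

*Budget.* Charge each positive term on the right to the corresponding factor $E$. In (a) and (c), $E$ is blocked. It is charged at most once in this way, through its first letter, and pays at most $\beta(|E|)$.

A factor $E$ is also charged at most once under (b), through its second letter. If $E$ is blocked, it pays from the remainder $|E|-\beta(|E|)=|E|/14$. If $E$ is open, then it falls under (b) itself as the longer factor, and its own term $|E|(B_2-1)=-|E|/14$ covers the charge. Hence $\sum_{C\text{ open}}U(C)\le2n$.

*Cost.* Let $x$ be free, with factors of lengths $H\ge m$. Let $U,U'$ be their values, in this order. Then $\mathrm{cost}(x)\le2\sqrt{UU'/c(x)}$. This is at most $U+U'$ provided that
$$c(x)\ge4UU'/(U+U')^2,\tag{2}$$
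which is clear if $c(x)=1$. Suppose that $c(x)<1$.

If $m\ge2$, we have $U\ge\frac{13}{14}H$ and $U'\le\frac{21}{13}\cdot\frac87m$. Thus $U/U'\ge\frac{169}{336}\rho\ge\rho/2$, and (2) follows from Lemma 3(ii).

If $m=1$, then $U'=1$, $H\ge2$ and $c=\frac23\cdot\frac{H+2}{H+1}$. Since $B_2<1$ requires a factor of length at least five, $U\ge\min\{H,4\}$. The right side of (2) is at most $8/9$, $3/4$ and $16/25$ for $H=2$, $H=3$ and $H\ge4$, respectively. In each case this is at most $c$. ∎

### 3.3 Long Segments

The third bound removes the dependence on the alphabet. For a segment $\sigma$ with last letter $x$, put $d(\sigma)=\min\{|\sigma|,h(x)\}$.

**Proposition 4.** $F\le8^q\prod_\sigma d(\sigma)^{-1/16}$.

*Proof.* Assume $F>0$, so that the links of the two expressions together form an acyclic graph. Let $Z_y$ be independent exponential variables of rates $(h(y)+h'(y))/2$, and define
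$$T(y)=\max\{T(p(y)),T(p'(y))\}+Z_y .$$
Comparing the density of these times with $\sqrt{f_Sf_{S'}}$ gives
$$F\le\prod_yg(y)\cdot\mathbb E\prod_yX_y,\tag{3}$$
where
$$g(y)=\frac{2\sqrt{\rho(y)}}{1+\rho(y)},\qquad X_y=e^{-m(y)|T(p(y))-T(p'(y))|/2}.$$
Note that $g\le\min\{1,2\rho^{-1/2}\}$. Also $X_y=1$ unless $y$ begins a segment.

Put $Z_\sigma=\sum_{y\in\sigma}Z_y$. If $\sigma$ ends in $x$, its last $d(\sigma)$ letters have rates at most $2H(x)$. By Lemma 1, $Z_\sigma$ has density at most $2H(x)/\sqrt{d(\sigma)}$.

Visit the segments in an order compatible with both expressions. On reaching a segment with first letter $y$, consider the at most two segments ending in $p(y)$ or $p'(y)$. Reveal those of their sums $Z_\sigma$ that are still hidden, the one with larger $d(\sigma)$ last. By induction, $T(p(y))$ and $T(p'(y))$ are then known, and so is $X_y$. Every segment with $d(\sigma)>1$ is revealed at some step, because its last letter has a successor in $S$.

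Suppose that a step reveals something, and that the last segment it reveals is $\sigma$, ending in $x$. Given everything revealed before $Z_\sigma$, the time $T(x)$ is $Z_\sigma$ plus a constant, and the other predecessor time is known. The conditional expectation of $X_y$ is therefore at most
$$\frac4{m(y)}\cdot\frac{2H(x)}{\sqrt{d(\sigma)}}\le\frac{16\rho(x)\rho(y)}{\sqrt{d(\sigma)}},$$
where we used $m(x)\le H(y)+1\le2H(y)$. It is also at most $1$, so it is at most the fourth root $2(\rho(x)\rho(y))^{1/4}d(\sigma)^{-1/8}$. By the choice of order, $d(\sigma)^{-1/8}$ is at most the product of $d^{-1/16}$ over the segments revealed in this step.

Multiply these bounds over the at most $q$ steps. Each letter serves at most once as $x$ and at most once as $y$, and $g\rho^{1/2}\le2$. Substituting in (3) leaves a constant of at most $2\cdot2^2$ per step. ∎

## 4 Minimal SIREs of Random Samples

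We first count the competitors of a target and prove the upper bound. We then prove the matching lower bound and give the efficient algorithm.

### 4.1 Exact Identification

Fix a target $S$ with at most $k$ factors. The *skeleton* of $S'$ records which factors of $S$ are private, how many segments each has, and how these segments are arranged into factors of $S'$. The skeleton and the lengths of the segments determine $S'$.

**Lemma 4.** *Fix $q,r,r',j$, and put $\nu=\max\{r,\,q-r'-j\}$. The expressions $S'$ with these parameters, with at most $k$ factors and with $F>0$, have at most $240^qk^\nu$ skeletons.*

*Proof.* We use a forest encoding, in the spirit of [12,13]. Choose the private factors of $S$, in at most $\binom kr$ ways, and number them. Number those of $S'$ in any of the $r'!$ ways. Each segment now has two labels, one from each expression, both at most $M=\max\{r,r'\}\le\min\{k,q\}$.

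A segment has at most one immediate predecessor in each expression. Give it level $0$ if it has none. Otherwise choose a predecessor of largest level as its parent, and give it the next level. Levels increase along every factor, so the levels and labels determine the numbered skeleton. Mark the $j$ segments that begin with a bypass. Record the following data:

- the plane forest, with its roots ordered by their labels in $S$ (at most $4^q$ choices);
- the set of these root labels, which are distinct ($2^q$);
- for each non-root, which label it inherits from its parent ($2^q$);
- the marks ($2^q$);
- the one remaining label of each unmarked segment ($M^{q-j}$).

These data determine the labels level by level. To see this for a marked segment $\omega$, note that one expression contains consecutive segments $\sigma\omega$ and the other contains $\sigma\upsilon\omega$. So the parent of $\omega$ is $\upsilon$. Among the segments of lower level than $\upsilon$ that carry the inherited label, $\sigma$ has the highest level. The missing label of $\omega$ is that of $\sigma$.

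Using $M^r/r!\le e^M$ and $M^{r'}/r'!\le e^M$, the number of skeletons is at most
$$\frac{k^r\,32^qM^{q-j}}{r!\,r'!}\le(32e^2)^q\,k^rM^{q-j-r-r'}\le240^qk^\nu.\qquad∎$$

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $S$ be a plain SIRE with at most $k$ factors, over an alphabet of any size, and draw a sample of $t$ words. With probability at least $1-Kk^2(2/3)^t$, the target $S$ is the unique expression of least weight among the plain SIREs with at most $k$ factors that accept the sample.*

*Proof.* Call $S'\ne S$ a *rival* if it has at most $k$ factors, has $F>0$, and weighs no more than $S$. A rival satisfies $|L(S')|/|L(S)|\le\gamma^{r-r'}$.

Every rival has $r\ge2$. Otherwise it splits a single factor of $S$ into $r'\ge2$ subsequences, which multiplies the language size by at least $r'!>\gamma^{1-r'}$. In particular, $\nu\ge2$.

The probability that a rival accepts one random word is
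$$P=F\sqrt{|L(S')|/|L(S)|}\le F\gamma^{(r-r')/2}=F\gamma^{(b'-b)/2}.$$
Proposition 2 gives $P\le\gamma^r$. Proposition 3 gives $P\le\gamma^{b'-j}$, and also $P\le(16/(21\gamma))^{b/2}\le0.97^b$. Together with Proposition 4 and $q=r+b$, these yield
$$P\le\gamma^\nu,\qquad P^2\le0.97^q,\qquad P\le9^q\prod_\sigma d(\sigma)^{-1/16}.$$

Choose an integer $t_1$ with $240\cdot4\cdot9^{32}\cdot0.97^{t_1}\le1/2$, and put $t_0=2t_1+32$. By taking $K\ge\gamma^{-2t_0}$, we may assume that $k\gamma^{t-t_0}\le1$, since otherwise the claim is trivial. In particular $t\ge t_0$, and
$$P^t\le\gamma^{\nu(t-t_0)}\,(9^{32}\,0.97^{t_1})^q\prod_\sigma d(\sigma)^{-2}.$$

Fix a skeleton and sum over the segment lengths, from left to right in each factor of $S$. If $N$ letters of the factor remain, a next segment of length $\ell$ has $d=\min\{\ell,N-\ell+1\}$. The sum of $d^{-2}$ over $\ell$ is less than $4$. So the sum of $\prod_\sigma d(\sigma)^{-2}$ over all choices of lengths is at most $4^q$.

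By Lemma 4, the rivals with given $q,r,r',j$ contribute at most
$$2^{-q}(k\gamma^{t-t_0})^\nu\le2^{-q}k^2\gamma^{2(t-t_0)}$$
to $\sum P^t$. There are at most $q^2(q+1)$ triples $r,r',j$ for each $q$, and $\sum_q q^2(q+1)2^{-q}$ converges. A union bound finishes the proof. ∎

### 4.2 Lower Bound

**Theorem 2.** *Let $k\ge2$ and $\mu=\binom k2(2/3)^t$. For every learner, possibly randomized, there is a target with $k$ two-letter factors on which it errs with probability at least $\frac1{20}\min\{1,\mu\}$.*

*Proof.* Take the target $a_1b_{\pi(1)}\&\cdots\&a_kb_{\pi(k)}$ for a uniform permutation $\pi$. All these languages have the same size, so the posterior is uniform on the targets that accept the sample. Whenever there are two such targets, the learner errs with conditional probability at least $1/2$.

Two factors *cross* in a word if neither ends before the other begins. If they cross in every sample word, exchanging their second letters gives another accepting target. Let $X$ count such pairs of factors.

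Two factors cross in $4$ of their $6$ interleavings, so $\mathbb EX=\mu$. A given factor crosses two given others in $90-2\cdot30+14=44$ of their $90$ interleavings, and $44/90<(2/3)^{3/2}$. Disjoint pairs are independent. Since $k^2(2/3)^t\le4\mu$,
$$\mathbb EX^2\le\mu+\mu^2+k^3(2/3)^{3t/2}\le\mu+\mu^2+8\mu^{3/2}\le5\mu(1+\mu).$$
Hence $\Pr(X>0)\ge\mu/(5+5\mu)\ge\min\{1,\mu\}/10$. ∎

Theorems 1 and 2 answer the question of the introduction.

**Corollary 1.** *Let $k\ge2$ and $0<\delta<1/20$. The least number of words from which every plain SIRE with at most $k$ factors can be identified with probability $1-\delta$ is*
$$\log_{3/2}(k^2/\delta)+O(1),$$
*where the $O(1)$ term is bounded by an absolute constant.*

### 4.3 A Quadratic-Time Algorithm

We do not know how to find the expression of least weight efficiently. The following algorithm avoids the search and does not need to know $k$. It scores positions by the numbers $\tau_i$ of Section 2, which are the scores of Savage [14].

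**Algorithm 1.**

1. For each letter $x$, let $s(x)$ be the sum of $\tau_i$ over the positions $i$ of $x$ in the $t$ words.
2. Among the letters that come after $x$ in every word, let $\mathrm{next}(x)$ be one of least score, if there is any.
3. Define $\mathrm{prev}$ by applying steps 1 and 2 to the reversed words.
4. Output the plain SIRE whose links are the pairs $xy$ with $\mathrm{next}(x)=y$ and $\mathrm{prev}(y)=x$.

For example, take the sample $\{abcd,cadb,acbd\}$. Both $b$ and $d$ always come after $a$, with scores $45/12$ and $63/12$, so $\mathrm{next}(a)=b$. The output is $ab\&cd$.

**Theorem 3.** *Algorithm 1 uses $O(tn^2)$ arithmetic operations. For every target with at most $k$ factors, it errs with probability $O(k^2\,0.95^t)$, uniformly in $n$.*

*Proof.* The running time is clear, and we may assume $t\ge4$. Generate the words from independent times $T_1,\dots,T_t$. Then $s(x)$ is the conditional expectation of $\sum_iT_i(x)$ given the words.

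Let $x$ have a successor $x^+$ in its factor. Put $h=h(x^+)$ and $\alpha=h/10$, and let $d$ be the smaller of $h$ and the position of $x$ in its factor. Define
$$\kappa=\sup_v\mathbb E\big[\mathbf 1_{T(x)<v}\,e^{-\alpha(v-T(x))}\big].$$
The last $d$ gaps that make up $T(x)$ have rates at most $2h=20\alpha$. Lemma 1 therefore gives $\kappa\le20/\sqrt d$. Applied to the last gap alone, it also gives
$$\kappa\le\sup_{v\ge0}\tfrac{20}{19}\big(e^{-\alpha v}-e^{-20\alpha v}\big)=20^{-1/19}.$$

Fix another factor $E$. Let $y$ be its first letter that comes after $x$ in every word, if there is one. Scores increase along every factor. So if $\mathrm{next}(x)\ne x^+$, then $s(y)\le s(x^+)$ for some $E$. The words determine $y$. By Markov's inequality and the conditional Jensen inequality,
$$\Pr\big(y\text{ exists},\ s(y)\le s(x^+)\big)\le\mathbb E\Big[\mathbf 1_{y\text{ exists}}\prod_ie^{\alpha(T_i(x^+)-T_i(y))}\Big].$$

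The gaps $T_i(x^+)-T_i(x)$ are independent of the times of $x$ and of $E$, which determine $y$. They contribute $(h/(h-\alpha))^t=(10/9)^t$. What remains is the expectation of $\mathbf 1_{y\text{ exists}}\prod_ie^{-\alpha(T_i(y)-T_i(x))}$.

For some $i$, the letter $y$ is the first letter of $E$ after $x$ in the $i$th word. For each fixed $i$, condition on $T_i(x)$ and on all times of $E$, which fixes that letter. Each of the other $t-1$ words then contributes a factor of at most $\kappa$. The probability above is therefore at most
$$t\,(10/9)^t\kappa^{t-1}\le\tfrac{10}9\,t\,\min\{0.9491,\ 23/\sqrt d\}^{t-1}.$$

Each value of $d$ occurs at most twice in a factor, and $\sum_dd^{-3/2}$ converges. Summing over $x$ and $E$ gives $O(k^2t\,0.9491^t)=O(k^2\,0.95^t)$. The same bound holds for $\mathrm{prev}$, by reversal.

Outside these events, every true link is output. Any other output link must join the last letter of one factor to the first letter of another. That requires the first factor to precede the second in every word, which has total probability at most $k^22^{-t}$. ∎

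Since $\log(3/2)/\log(1/0.95)<8$, Algorithm 1 needs at most $8\log_{3/2}(k^2/\delta)+O(1)$ words.

## 5 Comparison with Earlier Criteria

Peng and Chen ask for few factors and for long factors. Having the fewest factors does not identify the target from a bounded sample. For the target $a\&b_1\cdots b_\ell$, the two-factor expression $ab_\ell\&b_1\cdots b_{\ell-1}$ accepts the sample with probability $(\ell/(\ell+1))^t$.

Their exact algorithm takes as its first factor a largest *conflict-free* set, that is, a largest set of letters no two of which appear in both orders. This also fails on bounded samples.

**Proposition 5.** *Fix $t$, and let the target be $a_1\cdots a_\ell\&b_1\cdots b_\ell$. With probability tending to $1$ as $\ell\to\infty$, the sample has a conflict-free set of $\ell+1$ letters.*

*Proof.* Record only whether each letter of a word is an $a$ or a $b$. Any fixed number of initial records converges in distribution to fair coin tosses. For $t$ independent infinite sequences of tosses, let $A_i$ be the event that the $a$'s form a majority of the first $2i-1$ tosses in every sequence.

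Each $A_i$ has probability $2^{-t}$, so infinitely many of them occur with probability at least $2^{-t}$. By the Hewitt–Savage zero–one law, this probability is $1$. Hence, with probability tending to $1$, the sample satisfies some $A_i$ with $i\le\ell$. Then $a_i$ precedes $b_i$ in every word, and $a_1\cdots a_ib_i\cdots b_\ell$ is conflict-free. ∎

On these same targets, Theorems 1 and 3 need only $O(\log(1/\delta))$ words, whatever the value of $\ell$.

## 6 Conclusion

The number of random words needed to discover a plain SIRE is governed by its number of factors, and two-letter factors are the hardest case up to an additive constant. We have not optimized that constant, and the value given by our proof is very large.

Some restriction on the operators is necessary for a bound independent of the alphabet. If each letter of $a_1^?\cdots a_n^?$ is omitted independently with probability $1/2$, about $\log_2n$ words are needed merely to see every letter.

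Two questions remain open. The first is whether a polynomial-time learner attains the threshold of Corollary 1. The second is to find the sharp threshold when optional and repeated letters are allowed.
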